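# Heavy ball with Polyak step size and Armijo line search: an exact accelerated rate that does not depend on the objective

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Shi and Gu (2026) make the Polyak step size (PS) and Armijo line search (ALS) convergent for every momentum parameter $\beta$ by damping them with the factor $(1-\sqrt\beta)^2$. In their bounds this factor only slows the method down. We show that, with full gradients, it produces acceleration. Once $1-\sqrt\beta$ is below $\kappa^{-1/2}$ by a logarithmic factor, where $\kappa$ is the condition number, the linear rate is the root of an explicit quadratic equation in which the objective does not appear. We prove this non-asymptotically for quadratics, and asymptotically for every twice differentiable, smooth and strongly convex objective, from every starting point. At the edge of this range the rate is $1-\tilde\Theta(\kappa^{-1/2})$, which no constant step size can guarantee on the same class. For PS we also prove a global accelerated complexity bound for a class of objectives that includes logistic regression.

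## 1 Introduction

This paper concerns the convex minimization problem
$$\min_{\theta\in\mathbb R^d}F(\theta)\tag{1}$$
and the heavy ball (HB) iteration of Polyak (1964),
$$\theta_{k+1}=\theta_k-\gamma_k\nabla F(\theta_k)+\beta(\theta_k-\theta_{k-1}),\tag{2}$$
with constant momentum $\beta\in(0,1)$. Unless stated otherwise, the method starts from rest, meaning $\theta_{-1}=\theta_0$.

With a constant step size, HB cannot be both accelerated on quadratics and globally convergent on smooth strongly convex functions, even under higher-order smoothness (Goujaud et al., 2025). Adaptive step sizes can supply global convergence. Zhang, Shi and Gu (2026) prove it for stochastic HB and every $\beta$, provided that PS or ALS is multiplied by $(1-\sqrt\beta)^2$. Their bound for $L$-smooth, $\mu$-strongly convex objectives is of order $\kappa(1-\sqrt\beta)^{-2}\log(1/\varepsilon)$ iterations, where $\kappa=L/\mu$. It therefore deteriorates as $\beta\to1$.

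The damping enters their proof through the Cauchy–Schwarz inequality. However, the same factor appears in Polyak's optimal constant step size for quadratics, which is $(1-\sqrt\beta)^2/\mu$. This suggests a question: *do the damped rules tune themselves to the smallest curvature, and what is their true rate?*

We answer it for full gradients and large momentum. Table 1 lists the results, and the contributions are the following.

- On quadratics, we identify both methods with a heavy ball that minimizes the logarithm of a Rayleigh quotient. This gives upper and lower bounds with the same rate $r$, which depends only on the hyperparameters. A suitable $\beta$ gives complexity $\tilde O(\sqrt\kappa\log(1/\varepsilon))$. To our knowledge, the best previous bound for these rules was linear in $\kappa$.
- We prove that $r$ is the exact asymptotic rate on all twice differentiable, smooth and strongly convex objectives. The damped rules thus combine global convergence with an accelerated rate.
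- For PS, we prove acceleration from the first iteration when the Hessian varies slowly relative to itself.

**Table 1.** Main results. Here $\Delta_k=F(\theta_k)-F(\theta^\star)$, $g_k=\nabla F(\theta_k)$, $D=\lVert\theta_0-\theta^\star\rVert$, $r$ is defined in (5), and $M$ in Assumption 2.

| Objective | Rule | Guarantee | Theorem |
|---|---|---|---|
| Quadratic | PS | $r^{2k}\le\Delta_k/\Delta_0\le8\kappa r^{2k}$ | 1 |
| Quadratic | ALS | $r^{2k}\le\lVert g_k\rVert^2/\lVert g_0\rVert^2\le8\kappa r^{2k}$ | 1 |
| Strongly convex, twice differentiable | Both | $\lVert\theta_k-\theta^\star\rVert^{1/k}\to r$ | 2 |
| Quasi-self-concordant | PS | $\tilde O(\sqrt{(1+MD)\kappa}\log(1/\varepsilon))$ iterations | 3 |

## 2 Preliminaries

### 2.1 Polyak step size and Armijo line search for HB

Throughout, $F$ is convex and differentiable, $\theta^\star$ is a minimizer, and $\theta_0$ is not. We use the notation of Table 1, write $\|x\|_A=\|A^{1/2}x\|$, and set
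$$\delta=1-\sqrt\beta .$$
The letter $C$ denotes absolute constants.

We study the full-gradient forms of the rules of Zhang, Shi and Gu (2026). HB-PS uses
$$\gamma_k=\min\left\{\frac{\delta^2\Delta_k}{2c\|g_k\|^2},\gamma_{\max}\right\}.\tag{3}$$
HB-ALS uses the largest $\gamma_k\le\gamma_{\max}$ such that
$$F(\theta_k-\tilde\gamma_kg_k)\le F(\theta_k)-c\tilde\gamma_k\|g_k\|^2,\qquad\tilde\gamma_k=2\gamma_k/\delta^2.\tag{4}$$
As in their strongly convex theorem, $c\ge1/2$, and $c<1$ for ALS. The cap may be infinite, and $\gamma_kg_k$ means $0$ when $g_k=0$.

A run is *$\nu$-inexact* if each $\gamma_kg_k$ in (2) is replaced by some $u_k$ with $\|u_k-\gamma_kg_k\|\le\nu\|\gamma_kg_k\|$. For example, backtracking with decay factor $\omega$ gives a $(1-\omega)$-inexact run of HB-ALS.

Put $s=\delta^2/(4c)$ for PS and $s=(1-c)\delta^2$ for ALS, so that $0<s\le\delta^2/2$. Our rate is the larger root of $r^2-(1+\beta-s)r+\beta=0$:
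$$r=\frac{1+\beta-s+\sqrt{(1+\beta-s)^2-4\beta}}{2}.\tag{5}$$
The polynomial is negative at $\sqrt\beta$ and positive at $1$, so $\sqrt\beta<r<1$. Since $(1-r)(1-\beta/r)=s$,
$$\frac{s}{2\delta}\le1-r\le\frac s\delta\le\frac\delta2.\tag{6}$$

### 2.2 Assumptions and basic bounds

For $\kappa\ge1$, let $\ell=\log(e\kappa/\delta)$. Fix a sufficiently small absolute constant $\epsilon_0\in(0,1/4]$. The exact rates require the following condition.

**Assumption 1 (Large momentum).** $\delta\sqrt\kappa\,\ell^{3/2}\le\epsilon_0$.

It holds when $\delta$ is a small constant multiple of $\kappa^{-1/2}\log^{-3/2}(e\kappa)$. The global bound instead uses a regularity condition that goes back to Bach (2010).

**Assumption 2 (Quasi-self-concordance).** $F$ is $C^2$ and $L$-smooth, and for all $\theta,\theta'$ within distance $D$ of $\theta^\star$,
$$0\prec\nabla^2F(\theta')\preceq e^{M\|\theta-\theta'\|}\nabla^2F(\theta).$$

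Logistic regression with spanning features or a ridge term satisfies this whenever it has a minimizer, with $M$ the largest feature norm.

**Lemma 1.** For both rules and any initial pair $(\theta_{-1},\theta_0)$:

1. If $\Delta_k\ge\sqrt\beta\,\Delta_{k-1}$ for some $k\ge0$, then this holds for all later $k$. From rest, it holds for all $k\ge0$.
2. From rest, $\|\theta_k-\theta^\star\|$ is nonincreasing.
3. If $F$ is smooth and strongly convex, then $\theta_k\to\theta^\star$.

If $F$ is smooth and strongly convex and $c>1/2$, all three statements extend to $\nu$-inexact runs, for $\nu$ small enough in terms of $F$ and $c$.

For exact runs from rest, parts 2 and 3 follow from the analysis of Zhang, Shi and Gu (2026). Appendix A.1 gives a short proof of the whole lemma.

## 3 Exact convergence rates for PS and ALS

### 3.1 Two lemmas for the HB dynamics

Let $F$ be quadratic with Hessian $A\succ0$, and let $\rho(x)=x^\top Ax/x^\top x$. Put $x_k=A^{1/2}(\theta_k-\theta^\star)$ for PS and $x_k=A(\theta_k-\theta^\star)$ for ALS. When the cap is inactive, both (3) and (4) give $\gamma_k=s/\rho(x_k)$, so
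$$x_{k+1}=x_k-\frac{s}{\rho(x_k)}Ax_k+\beta(x_k-x_{k-1}).\tag{7}$$
This recursion is unchanged when $A$ is rescaled, so we may assume $I\preceq A\preceq\kappa I$.

Call a nowhere vanishing solution of (7) *admissible* if it starts from rest, or if it is defined on all of $\mathbb Z$ and
$$\sup_{k\in\mathbb Z,\ j\ge0}\beta^{j/4}\|x_{k-j}\|/\|x_k\|<\infty.$$
Solutions of the second kind arise as limits of runs on non-quadratic objectives.

**Lemma 2 (Removing the rate).** Suppose Assumption 1 holds and $(x_k)$ is admissible. Put
$$z_k=r^{-k}x_k,\quad v_k=z_k-z_{k-1},\quad b=\beta/r^2,\quad\alpha=s/r,\quad U=\tfrac12\log\rho.$$
Then
$$v_{k+1}=bv_k-\alpha\|z_k\|^2\nabla U(z_k).\tag{8}$$
Moreover $\langle v_k,z_{k-1}\rangle\ge0$, so $\|z_k\|$ is nondecreasing, and
$$\|v_k\|\le\sqrt{\alpha\kappa}\,\|z_{k-1}\|,\qquad\|v_k\|_A\le C\delta\sqrt{\kappa\ell}\,\|z_k\|_A.\tag{9}$$

The rate is therefore exactly $r$ if $\|z_k\|$ stays bounded. Equation (8) describes a heavy ball in a potential whose values differ by at most $\frac12\log\kappa$, so little energy is available to enlarge $\|z_k\|$. The difficulty is that friction removes only a fraction of order $\delta$ of the kinetic energy per step, while the discretization error in one step can be much larger. We use a corrected energy whose error is exponentially small.

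For a potential $U$, a scalar $h$ and a symmetric matrix $W$, define
$$\Phi_{h,W}(z,p)=(z+hWp^+,p^+),\qquad p^+=p-h\nabla U(z).$$
Let $(z^j,p^j)$ be the $j$-th iterate of $(z,p)$ under this map, and let $\partial$ be the forward difference in $j$. For an integer $m\ge1$, set
$$\phi_j=U(z^j)-U(z)-\tfrac12(p^{j+1}-p)^\top W(p^{j+1}-p),$$
$$R_{h,W}(z,p)=\sum_{i=0}^m\frac{(-1)^i}{i+1}(\partial^i\phi)_0,\qquad H_{h,W}(z,p)=\tfrac12p^\top Wp+U(z)+R_{h,W}(z,p).$$

**Lemma 3 (Corrected energy).** Let $z,p\in\mathbb R^d$, $h,\Lambda>0$ and $\eta=1/2000$. Let $|\cdot|$ be a norm on $\mathbb C^d$ with $|w|\le\sqrt\Lambda\|w\|$. Assume:

1. $U$ extends holomorphically to $\{\zeta:|\zeta-z|\le1/4\}$, where $\|\nabla U\|\le\sqrt\Lambda$ and $\|\nabla^2U\|\le\Lambda$.
2. $W=I+\xi B$, with $B$ real symmetric, $\|B\|\le1$ and $0\le\xi\le1/2$.
3. $0\le\tau<1$, $0<a\le3/2$, and $\max\{|1-a|,\xi,4^{-m}\}\le1-\tau$.
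4. $20(m+2)h\max\{\sqrt\Lambda,\,|p|+|Bp|\}\le\eta$.

Then, with $N=\|p\|^2+\|\nabla U(z)\|^2/\Lambda$, we have $|R_{ah,W}(z,p)|\le6\eta N$ and
$$H_{h,I}\big(\Phi_{h,I}(z,\tau p)\big)\le H_{ah,W}(z,p)-\tfrac12\big(p^\top Wp-\tau^2\|p\|^2\big)+\tfrac1{50}(1-\tau)N.$$

Here $\tau$ represents friction, $a$ a change of step size, and $W$ a change of Hessian. The construction adapts backward error analysis of symplectic integrators (see Appendix D). Both lemmas are proved in Appendix A.

### 3.2 Two-sided bounds for quadratics

**Theorem 1.** Let $F$ be quadratic with Hessian $A\succ0$ of condition number at most $\kappa$. Suppose Assumption 1 holds and $\gamma_{\max}\ge1/\|A\|$. Then, for every $\theta_0\neq\theta^\star$ and $k\ge0$, HB-PS satisfies
$$r^{2k}\le\frac{\Delta_k}{\Delta_0}\le8\kappa\,r^{2k}.$$
HB-ALS satisfies the same bounds with $\|g_k\|^2/\|g_0\|^2$ in place of $\Delta_k/\Delta_0$.

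**Proof sketch.** The lower bound is the monotonicity of $\|z_k\|$. Lemma 3 bounds the total dissipated energy by $O(1+\log\kappa)$, and this in turn bounds the growth of $\log\|z_k\|$. See Appendix B.1.

Fix $c$ and take $\delta\asymp\kappa^{-1/2}\log^{-3/2}(e\kappa)$. By (6), relative accuracy $\varepsilon$ is reached after
$$O\big(\sqrt\kappa\,\log^{3/2}(e\kappa)\log(e\kappa/\varepsilon)\big)$$
iterations. For the same parameters, Zhang, Shi and Gu (2026, Theorem 1) give $\tilde O(\kappa^2\log(1/\varepsilon))$. Momentum is essential here: without it, the Polyak step needs order $\kappa$ iterations on some two-dimensional quadratics (He et al., 2025).

For fixed $c$, Assumption 1 is sharp up to its logarithmic factor. Indeed, $\theta_k-\theta^\star=P_k(A)(\theta_0-\theta^\star)$ for a polynomial of degree at most $k$ with $P_k(0)=1$. For each $k$, there is a quadratic on which all such polynomials have relative squared error at least $((\sqrt\kappa-1)/(\sqrt\kappa+1))^{2k}$ (Nemirovski and Yudin, 1983). The conclusion of Theorem 1 therefore forces $1-r\le2/\sqrt\kappa$, and hence $\delta=O(\kappa^{-1/2})$.

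### 3.3 The same rate beyond quadratics

**Theorem 2.** Let $F$ be smooth and strongly convex, with arbitrary constants, and twice differentiable at $\theta^\star$. Suppose $A=\nabla^2F(\theta^\star)$ has condition number at most $\kappa$, Assumption 1 holds, and $\gamma_{\max}\ge1/\|A\|$. Then, for HB-PS or HB-ALS:

1. From rest at any $\theta_0\ne\theta^\star$,
$$\lim_{k\to\infty}\|\theta_k-\theta^\star\|^{1/k}=r.$$
2. From any initial pair, $\limsup_k\|\theta_k-\theta^\star\|^{1/k}\le r$.
3. If $c>1/2$, then for every $\varepsilon>0$ there is $\nu>0$ such that, along every $\nu$-inexact run from rest, all limit points of $\|\theta_k-\theta^\star\|^{1/k}$ lie within $\varepsilon$ of $r$.

**Proof sketch.** After rescaling, late portions of a run converge along subsequences to admissible solutions of (7). The proof of Theorem 1 bounds all such solutions uniformly. See Appendix B.2.

Only the conditioning at the minimizer matters. Part 2 also separates the damped rules from constant step sizes. Goujaud et al. (2025) show that any constant pair $(\gamma,\beta)$ with an accelerated rate on quadratics fails to converge, from some initial pair, on some smooth strongly convex function with Lipschitz Hessian. By Theorem 2, one choice of $\beta$ and $c$ gives the rate $1-\tilde\Omega(\kappa^{-1/2})$ on all of these functions.

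## 4 Global acceleration with the Polyak step size

Theorem 2 does not bound the length of the transient. Under Assumption 2, acceleration holds from the start.

**Theorem 3.** Suppose Assumption 2 holds. Let $0<\mu\le L$ and $\kappa=L/\mu$, and run HB-PS with
$$c\ge\max\{1/2,MD\},\qquad\gamma_{\max}\ge1/L,\qquad\delta\le1/2,\qquad\delta\sqrt{\kappa/c}\;\ell^{3/2}\le\epsilon_0.$$
If $\|g_k\|^2\ge2\mu\Delta_k$ for $0\le k\le n+1$, then
$$\Delta_n\le13\,\kappa\exp\left(-\frac{\delta n}{32c}\right)\Delta_0.$$
In particular, this holds for all $n$ when $F$ is $\mu$-strongly convex.

**Proof sketch.** The gradient $g_k$ itself moves as a particle in the potential $\log\|g\|$, with the averaged Hessian as inverse mass. This potential is analytic whatever $F$ is, so Lemma 3 applies. It bounds the average kinetic energy, and small kinetic energy forces $\log\Delta_k$ to decrease. See Appendix C.

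If $c=\max\{1/2,MD\}\le\kappa$, we may take $\delta\asymp\sqrt{c/\kappa}\,\log^{-3/2}(e\kappa)$. The complexity is then $\tilde O(\sqrt{(1+MD)\kappa}\log(1/\varepsilon))$.

A strong convexity constant is not needed. While $\Delta_k>\varepsilon$, convexity and Lemma 1 give $\|g_k\|^2\ge\varepsilon\Delta_k/D^2$. Taking $\mu=\varepsilon/(2D^2)$ shows that, for small $\varepsilon$, some iterate has $\Delta_k\le\varepsilon$ within $\tilde O(\sqrt{(1+MD)LD^2/\varepsilon})$ steps.

## 5 Conclusion

The damping $(1-\sqrt\beta)^2$ does more than stabilize PS and ALS. With full gradients and large momentum, it gives both rules an exact rate that is independent of the objective. For a suitable $\beta$, this rate has the optimal dependence on the condition number, up to a logarithmic factor.

**Limitations and future work.** We have not optimized $\epsilon_0$, and we do not know whether the logarithm in Assumption 1 is necessary. The tolerance for inexact steps, including backtracking, is not quantified. Some accuracy is needed: on single-sample least squares with unit-norm rows, both uncapped rules reduce to the constant step $s$, whose rate depends on the spectrum. Determining the batch size at which the rate $r$ appears remains open.

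## A Proofs of technical lemmas

### A.1 Proof of Lemma 1

Write $w_k=\theta_k-\theta_{k-1}$ and $d_k=\|\theta_k-\theta^\star\|^2$, so that $w_{k+1}=\beta w_k-u_k$. Both rules satisfy $\gamma_k\|g_k\|^2\le\delta^2\Delta_k/(2c)$. Hence
$$\langle u_k,g_k\rangle\le\delta^2\Delta_k,\qquad\|u_k\|^2\le\delta^2\gamma_k\Delta_k,\qquad\langle u_k,\theta_k-\theta^\star\rangle\ge\gamma_k(\Delta_k+\mu d_k/4),\tag{10}$$
where $\mu\ge0$ is the strong convexity constant. For inexact runs, (10) holds once $(1+\nu)^2\le2c$ and $\nu\le\mu/(4L)$.

Convexity gives $\Delta_{k+1}\ge\Delta_k+\langle g_k,w_{k+1}\rangle$ and $\langle g_k,w_k\rangle\ge\Delta_k-\Delta_{k-1}$. Since $1+\beta-\delta^2=2\sqrt\beta$, we obtain
$$\Delta_{k+1}-\sqrt\beta\Delta_k\ge\sqrt\beta\,(\Delta_k-\sqrt\beta\Delta_{k-1}),$$
which proves part 1.

Next let $J_k=d_k-d_{k-1}+(2/\delta-1)\|w_k\|^2$. Expanding the squares,
$$J_{k+1}-\beta J_k=-2\langle u_k,\theta_k-\theta^\star\rangle+\tfrac2\delta\big(\|w_{k+1}\|^2-\beta^{3/2}\|w_k\|^2\big).$$
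Convexity of the squared norm gives $\|w_{k+1}\|^2\le\beta^{3/2}\|w_k\|^2+\|u_k\|^2/\delta$. With (10), this yields $J_{k+1}\le\beta J_k-\mu\gamma_kd_k/2$, and therefore
$$d_{k+1}-d_k\le J_{k+1}\le\beta^{k+1}J_0-\mu\gamma_kd_k/2.$$
From rest $J_0=0$, which proves part 2. For $L$-smooth $F$, both rules have $\gamma_k\ge\min\{s/L,\gamma_{\max}\}$. If $\mu>0$, summation gives $\sum_kd_k<\infty$, which proves part 3. ∎

### A.2 Proof of Lemma 2

We have $r(1+b)=1+\beta-s$, and hence $r(1-\sqrt b)^2=\delta^2-s\ge\max\{s,\delta^2/2\}$. Also $\sqrt b\ge\sqrt\beta\ge3/4$ and $r\ge1/2$. It follows that
$$\alpha\le(1-b)^2/3,\qquad\alpha\le\delta^2,\qquad\delta/2\le1-b\le2\delta.\tag{11}$$
Since $\|z\|^2\nabla U(z)=Az/\rho(z)-z$, dividing (7) by $r^{k+1}$ gives (8). The same formula shows that $\langle\nabla U(z),z\rangle=0$ and $\|\nabla U(z)\|\le\sqrt\kappa/\|z\|$.

**Monotonicity.** Put $t_k=\langle v_k,z_{k-1}\rangle$. By (8),
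$$t_{k+1}=b(t_k+\|v_k\|^2),\qquad\|z_k\|^2=\|z_{k-1}\|^2+2t_k+\|v_k\|^2.\tag{12}$$
From rest, $z_{-1}=rz_0$, so $t_0>0$. For a solution on $\mathbb Z$, we have $t_k\ge b^nt_{k-n}$, and admissibility gives $b^n|t_{k-n}|=O(\beta^{n/2})$ as $n\to\infty$. Thus $t_k\ge0$ in both cases.

**The first bound in (9).** The ratios $\chi_k=\|v_k\|/\|z_{k-1}\|$ satisfy $\chi_{k+1}\le b\chi_k+\alpha\sqrt\kappa$. They are bounded, by (8) and $\|v_k\|\le2\|z_k\|$. From rest,
$$\chi_0=\frac{1-r}r=\frac{\alpha}{1-br}\le\frac\alpha{1-b}.\tag{13}$$
In both cases, $\chi_k\le\alpha\sqrt\kappa/(1-b)\le\sqrt{\alpha\kappa}$.

**The second bound in (9).** Put $y_k=A^{1/2}x_k$. Then
$$y_{k+1}-y_k=\beta(y_k-y_{k-1})-f_k,\qquad\|f_k\|\le s\kappa\|x_k\|^2/\|y_k\|.$$
The force $f_k$ is large only near the origin, where a fast trajectory spends little time. We now make this quantitative.

Monotonicity gives $\|x_{k-j}\|\le r^{-j}\|x_k\|$, so $V=\sup_k\|y_k-y_{k-1}\|/\|x_k\|$ is finite. Assume $V>0$. Choose $k$ where the ratio is at least $3V/4$, and normalize $\|x_k\|=1$. Let $u$ be the unit vector along $y_k-y_{k-1}$, and put $\sigma_j=\langle u,y_j-y_{j-1}\rangle$ and $n=\lceil1/\delta\rceil$.

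Let $i<k$ be the largest index such that $\sigma_i\le V/2$ or $i=k-n$. From rest, $i\ge0$ because $\sigma_0=0$. We have $\beta^{k-i}\sigma_i\le V/2$: in the case $i=k-n$, this follows from $\beta^n\sigma_i\le V(\beta/r)^n\le V(1-\delta)^n$. Unrolling the recursion for $\sigma_j$ therefore gives
$$V/4\le\sum_{j=i}^{k-1}\|f_j\|.$$

For these $j$, we have $\|x_j\|\le r^{-n}\le4$ by (6), and $\|y_j\|\ge\|x_j\|$. Hence
$$\|f_j\|\le s\kappa\min\{4,\;16/|\langle u,y_j\rangle|\}.$$
The numbers $\langle u,y_j\rangle$ increase by more than $V/2$ at each step. So, for each integer $q\ge0$, at most two of them have absolute value in $[qV/2,(q+1)V/2)$. There are at most $n$ terms, and therefore
$$V/4\le s\kappa\big(8+64(1+\log n)/V\big).$$
Since $s\kappa\le\delta^2\kappa\le1$, this gives $V\le C\delta\sqrt{\kappa\ell}$.

Finally, for every $k$ we have $r^kv_k=r(x_k-x_{k-1})+(1-r)x_k$. Thus $\|v_k\|_A\le(V+\delta)\|z_k\|_A$. ∎

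### A.3 Proof of Lemma 3

**Step 1: conservation to order $m$.** Expand $(z^j,p^j)$ in powers of $h$. Its increment in $j$ is $h$ times an analytic function of $(z^j,p^j,h)$. By induction on $i$, the coefficient of $h^i$ is a polynomial in $j$ of degree at most $i$. The same is then true of $\phi_j$. Since also $\phi_0=O(h^2)$,
$$(\partial^i\phi)_0=O(h^{\max\{i,1\}}).\tag{14}$$

Now take $W=I$. Replacing $j$ by a real variable gives formal series $Z(t),P(t)$ in $h$, with coefficients polynomial in $t$. They satisfy
$$P(t+1)=P(t)-h\nabla U(Z(t)),\qquad Z(t+1)=Z(t)+hP(t+1),$$
because these identities hold at all nonnegative integers. Let $S(t)$ be the series with polynomial coefficients such that $S(0)=0$ and
$$S(t+1)-S(t)=\tfrac12P(t+1)^\top P(t+1)-U(Z(t)).$$
Put $\mathcal I(t)=h^{-1}P(t)^\top Z'(t)-S'(t)$. Differentiating the recursions for $Z$ and $S$ gives
$$\mathcal I(t+1)-\mathcal I(t)=\big[h^{-1}(P(t+1)-P(t))+\nabla U(Z(t))\big]^\top Z'(t)=0.$$

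We have $\mathcal I(0)=\Sigma'(0)$ for $\Sigma(t)=h^{-1}p^\top(Z(t)-z)-S(t)$, and
$$\Sigma(j+1)-\Sigma(j)=\tfrac12p^\top p+U(z)+\phi_j.$$
Every polynomial $q$ satisfies Newton's formula $q'(0)=\sum_{i\ge0}\frac{(-1)^i}{i+1}(\partial^{i+1}q)(0)$. Applying it to each coefficient of $\Sigma$ and using (14) gives $\mathcal I(0)=H_{h,I}(z,p)+O(h^{m+1})$. The same computation based at $t=1$ identifies $\mathcal I(1)$ with $H_{h,I}(z^1,p^1)$ to the same order. Hence
$$H_{h,I}(\Phi_{h,I}(z,p))-H_{h,I}(z,p)=O(h^{m+1}).\tag{15}$$

**Step 2: bounds for complex parameters.** Consider the first $m+2$ iterates of $(z,\sigma p)$ under $\Phi_{h',I+\xi'B}$, for complex $|h'|\le h/\eta$, $|\sigma|\le2$ and $|\xi'|\le1$. As long as the earlier positions lie in the ball of hypothesis 1, hypothesis 4 gives
$$\|p^j-p^0\|\le\tfrac1{20},\qquad|z^j-z|\le\tfrac1{10}+\tfrac1{200}.$$
By induction, all these positions lie in the ball.

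Let $\Gamma=\max_j\|\nabla U(z^j)\|/\sqrt\Lambda$ and $\Omega=\sqrt\Lambda\max_j\|z^j-z\|$. Then
$$\|p^j-p^0\|\le\Gamma/20,\qquad\Omega\le\sqrt N/5+\Gamma/200,\qquad\Gamma\le\sqrt N+\Omega.$$
Thus $\Gamma\le2\sqrt N$ and $\Omega\le\sqrt N/4$. Consequently,
$$\|p^j-p^0\|\le\sqrt N/10,\qquad|U(z^j)-U(z)|\le\sqrt N\,\Omega+\Omega^2/2\le N/3.\tag{16}$$
It follows that $|\phi_j|\le N$ for $j\le m$, whether $\phi$ is based at $(z^0,p^0)$ or at $(z^1,p^1)$. In both cases $|(\partial^i\phi)_0|\le2^iN$ for $i\le m$.

**Step 3: conclusion.** For $|h'|\le2h$, the Schwarz lemma and (14) give
$$|R_{h',I+\xi'B}(z,\sigma p)|\le N\Big(2\eta+\tfrac12\sum_{i\ge1}(4\eta)^i\Big)\le6\eta N.$$
This proves the first claim.

Regard $R$ as a function of $(h'/h,\sigma,\xi')$. By Cauchy's estimate, each partial derivative is at most $12\eta N$ on the segment from $(a,1,\xi)$ to $(1,\tau,0)$. Hypothesis 3 then gives
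$$|R_{h,I}(z,\tau p)-R_{ah,W}(z,p)|\le36\eta(1-\tau)N.$$

Finally, consider the left side of (15) at $(z,\tau p)$, with $h'$ in place of $h$. By Step 2, its modulus is at most $N+2\sum_{i=0}^m2^iN\le2^{m+2}N$ for $|h'|\le h/\eta$. By (15) and the Schwarz lemma, at $h'=h$ it is at most
$$2^{m+2}\eta^{m+1}N\le4\eta\,4^{-m}N\le4\eta(1-\tau)N.$$
Adding the two errors proves the lemma, since $40\eta=1/50$. ∎

### A.4 Logarithmic potentials

The following estimate verifies hypothesis 1 of Lemma 3 in both applications. Let $0\prec A\preceq LI$, let $z\ne0$ be real, and let $\zeta\in\mathbb C^d$ satisfy $\|\zeta-z\|_A\le\|z\|_A/4$. Then $Q=\zeta^\top A\zeta$ satisfies $|Q/\|z\|_A^2-1|\le9/16$, and $\|A\zeta\|\le\frac54\sqrt L\|z\|_A$. So $\frac12\log Q$ is holomorphic there, and its gradient and Hessian satisfy
$$\Big\|\frac{A\zeta}Q\Big\|\le\frac{3\sqrt L}{\|z\|_A},\qquad\Big\|\frac AQ-\frac{2A\zeta(A\zeta)^\top}{Q^2}\Big\|\le\frac{19L}{\|z\|_A^2}.\tag{17}$$

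## B Proofs for the exact rates in Section 3

### B.1 Proof of Theorem 1

The uncapped step is at most $s\kappa/\|A\|\le1/\|A\|$, so the cap is inactive and (7) holds. Normalize $I\preceq A\preceq\kappa I$. For later use, we treat an arbitrary admissible solution. Define
$$h_k=\sqrt\alpha\|z_k\|,\quad p_k=\frac{v_k}{h_{k-1}},\quad\tau_k=\frac{bh_{k-1}}{h_k},\quad\psi=\delta\sqrt{40\kappa},\quad\Lambda_k=\frac{\psi^2}{h_k^2},$$
$$E_k=\|p_k\|^2,\qquad G_k=\|\nabla U(z_k)\|^2/\Lambda_k\le1,\qquad N_k=E_k+G_k.$$
Then (8) reads $(z_{k+1},p_{k+1})=\Phi_{h_k,I}(z_k,\tau_kp_k)$.

**Energy inequality.** Apply Lemma 3 at $(z_k,p_k)$ with $h=h_k$, $a=h_{k-1}/h_k\in[1/2,1]$, $B=0$, $\xi=0$, $m=\lceil\ell\rceil$, and the norm
$$|w|=\max\{\|w\|/\|z_k\|,\ \|w\|_A/\|z_k\|_A\}.$$
Hypothesis 1 follows from (17), applied to $A$ and to $I$, because $\Lambda_k\ge40\kappa/\|z_k\|^2$. Hypothesis 3 follows from $\tau_k=ba$ and $4^{-m}\le\delta/2\le1-b$. By (9), the left side of hypothesis 4 is at most $C\delta\sqrt\kappa\,\ell^{3/2}$, which is below $\eta$ for small $\epsilon_0$. Thus $\mathcal H_k=H_{h_{k-1},I}(z_k,p_k)$ satisfies
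$$\mathcal H_{k+1}\le\mathcal H_k-(1-\tau_k)\big(\tfrac12E_k-\tfrac1{50}N_k\big),\qquad\big|\mathcal H_k-\tfrac12E_k-U(z_k)\big|\le0.003N_k.\tag{18}$$

Fix $n\ge0$. All sums below run over $0\le k\le n$. Put
$$X=\sum(1-\tau_k)E_k\ge(1-b)\sum E_k,\qquad Y=\log\frac{\|z_n\|}{\|z_{-1}\|}.$$

**Growth is controlled by dissipation.** Let $\hat t_k=t_k/\|z_{k-1}\|^2\ge0$. By (12),
$$\hat t_{k+1}\le b(\hat t_k+\alpha E_k),\qquad\log\frac{\|z_k\|}{\|z_{k-1}\|}\le\hat t_k+\frac\alpha2E_k.$$
Summing both inequalities, and using $\hat t_0\le\sqrt{\alpha E_0}$ and (11), gives
$$Y\le\frac{\hat t_0}{1-b}+\frac\alpha{1-b}\sum E_k\le\sqrt{E_0}+\frac X3.\tag{19}$$

**The force is controlled by dissipation.** Let $\pi_k=\langle\nabla U(z_k),v_k\rangle$, so that $|\pi_k|\le\psi\sqrt{G_kE_k}\le\psi N_k/2$. By (9), the segment $[z_k,z_{k+1}]$ lies in the ball used above at $z_{k+1}$, where $\|\nabla^2U\|\le\Lambda_{k+1}\le\Lambda_k$. Hence
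$$\psi^2G_k=\langle\nabla U(z_k),bv_k-v_{k+1}\rangle\le b\pi_k-\pi_{k+1}+\psi^2E_{k+1}.$$
Since $1-b\le\psi/3$, this implies
$$\tfrac56G_k\le\psi^{-2}(\pi_k-\pi_{k+1})+\tfrac16E_k+E_{k+1}.$$
Summation yields $(1-b)\sum G_k\le2X+2(N_0+N_{n+1})$. Moreover, $1-\tau_k\le1-b+\log(h_k/h_{k-1})$ and $G_k\le1$. Therefore
$$\sum(1-\tau_k)N_k\le3X+2(N_0+N_{n+1})+Y.\tag{20}$$

**Conclusion.** Sum (18), and use $0\le U\le\frac12\log\kappa$, (19) and (20). This gives
$$\big(\tfrac12-\tfrac1{15}\big)X\le\tfrac12\log\kappa+\tfrac12(E_0-E_{n+1})+\tfrac1{20}(N_0+N_{n+1})+\tfrac1{50}\sqrt{E_0}.$$
The left side is at least $X/3$, and $N_k\le E_k+1$. By (19),
$$Y\le\tfrac12\log\kappa+0.1+1.02\sqrt{E_0}+0.55E_0.\tag{21}$$

From rest, (13) and (11) give $E_0\le\alpha/(1-b)^2\le1/3$. Hence $Y\le\frac12\log\kappa+1$. Together with monotonicity, this shows $1\le\|z_n\|^2/\|z_0\|^2\le8\kappa$. The theorem follows because $\|x_k\|^2$ equals $2\Delta_k$ for PS and $\|g_k\|^2$ for ALS. ∎

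For a general admissible solution, (9) gives $E_0\le\kappa$. So (21) provides a constant $K_\kappa$, depending only on $\kappa$, such that
$$r^n\le\|x_n\|/\|x_0\|\le K_\kappa r^n\qquad(n\ge0).\tag{22}$$

### B.2 Proof of Theorem 2

Put $\theta^\star=0$, and let $\mu,L$ be the global constants of $F$. Take $\nu\le1$ small enough for Lemma 1, so that $\theta_k\to0$.

If $\Delta_k<\sqrt\beta\Delta_{k-1}$ for all $k$, then $\limsup\|\theta_k\|^{1/k}\le\beta^{1/4}\le1-\delta/2\le r$. If two consecutive iterates vanish, so do all later ones. Neither case occurs from rest. In every other case, we may shift time so that $\Delta_0>0$ and $\Delta_0\ge\sqrt\beta\Delta_{-1}$. Call such a run *regular*.

For regular runs, Lemma 1 gives
$$\|\theta_{k+j}\|\ge\sqrt{\mu/L}\;\beta^{j/4}\|\theta_k\|\qquad(k\ge-1,\ j\ge0).\tag{23}$$
Since $\gamma_k\|g_k\|\le\Delta_k/\|g_k\|\le\|\theta_k\|$, the recursion and (23) also give $\|\theta_{k+1}\|\le C_F\|\theta_k\|$ for $k\ge0$, with $C_F$ independent of the run.

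Set $K=2\kappa K_\kappa$ and fix $n\ge1$. We claim that there is $\nu>0$ such that every regular run that is exact, or $\nu$-inexact with $c>1/2$, satisfies
$$K^{-1}r^n\le\frac{\|\theta_{k+n}\|}{\|\theta_k\|}\le Kr^n\qquad\text{whenever }k\ge1/\nu\text{ and }\|\theta_k\|\le\nu.\tag{24}$$

Suppose not. Then there are runs $\theta^{(i)}$ and times $k_i$ violating (24), with $\nu_i\to0$. By the bounds above and a diagonal argument, we may assume that
$$\theta^{(i)}_{k_i+j}/\|\theta^{(i)}_{k_i}\|\to\vartheta_j\ne0\qquad\text{for every }j\in\mathbb Z.$$

Near the origin, $\nabla F(\theta)=A\theta+o(\|\theta\|)$ and $F(\theta)-F(0)=\frac12\theta^\top A\theta+o(\|\theta\|^2)$. The Polyak steps at times $k_i+j$ therefore converge to $s/\rho(A^{1/2}\vartheta_j)$.

For ALS, consider at the same times the convex functions
$$t\mapsto\frac{F(\theta-tg)-F(\theta)+ct\|g\|^2}{\|\theta^{(i)}_{k_i}\|^2}.$$
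They vanish at $0$ and converge pointwise to $\frac12t^2\vartheta_j^\top A^3\vartheta_j-(1-c)t\|A\vartheta_j\|^2$. This limit changes sign at its unique positive root, so the Armijo steps converge to $s/\rho(A\vartheta_j)$. For either rule, the cap does not affect the limit.

Thus $x_j=A^{1/2}\vartheta_j$ for PS, or $x_j=A\vartheta_j$ for ALS, solves (7) on $\mathbb Z$. It is admissible by (23). By (22), $\|\vartheta_n\|/\|\vartheta_0\|$ lies in $[r^n/\kappa,\ \kappa K_\kappa r^n]$. This contradicts the violation of (24) for large $i$, and proves the claim.

Since $\theta_k\to0$, (24) applies for all large $k$. All limit points of $\|\theta_k\|^{1/k}$ therefore lie in $[K^{-1/n}r,\ K^{1/n}r]$. Choosing $n$ large proves part 3. For exact runs, letting $n\to\infty$ proves parts 1 and 2. ∎

## C Proof of Theorem 3

Put $\lambda=\delta^2/(2c)$ and $w_k=\theta_k-\theta_{k-1}$. For $k\le n+1$, the uncapped step is at most $\lambda/(2\mu)\le1/L$, so the cap is inactive.

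**The gradient as a particle.** By Lemma 1, the iterates stay within distance $D$ of $\theta^\star$. Hence $\gamma_k\|g_k\|\le\lambda D$ and $\|w_k\|\le\lambda D/(1-\beta)\le\delta D/(2c)$. Let
$$A_k=\int_0^1\nabla^2F(\theta_{k-1}+tw_k)\,dt.$$
Corresponding points in the integrals for $A_k$ and $A_{k+1}$ differ by $(1-t)w_k+tw_{k+1}$. Since $c\ge MD$, Assumption 2 gives
$$e^{-\delta/2}A_k\preceq A_{k+1}\preceq e^{\delta/2}A_k.\tag{25}$$
Define
$$U(g)=\log\|g\|,\quad h_k=\sqrt{\lambda\Delta_k},\quad p_k=\frac{w_k}{h_{k-1}},\quad\tau_k=\frac{\beta h_{k-1}}{h_k},\quad E_k=p_k^\top A_kp_k.$$
Because $g_{k+1}-g_k=A_{k+1}w_{k+1}$, the iteration is exactly
$$(g_{k+1},p_{k+1})=\Phi_{h_k,A_{k+1}}(g_k,\tau_kp_k).$$
Put $\mathcal H_k=H_{h_{k-1},A_k}(g_k,p_k)$ and $E^*=10+2\log\kappa$.

**Energy inequality.** Suppose $k\le n+1$ and $E_k\le4E^*$. The definitions of $\Phi$ and $H$ are invariant under the change of variables
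$$g\mapsto A_{k+1}^{-1/2}g,\qquad p\mapsto A_{k+1}^{1/2}p,\qquad W\mapsto A_{k+1}^{-1/2}WA_{k+1}^{-1/2},$$
in which the potential becomes $\frac12\log(z^\top A_{k+1}z)$. In these variables, apply Lemma 3 with $h=h_k$, $a=h_{k-1}/h_k$, $\Lambda=40L/\|g_k\|^2$, $|\cdot|=\sqrt\Lambda\|\cdot\|$, $\xi=\delta$ and $m=\lceil\ell\rceil$. Its hypotheses hold for the following reasons.

1. This is (17).
2. This follows from (25) and $e^{\delta/2}-1\le\delta$.
3. Lemma 1 gives $a\le\beta^{-1/4}\le1+\delta$ and $\tau_k=\beta a\le\min\{a,1-\delta\}$. Also $4^{-m}\le\delta$.
4. We have $h_k\sqrt\Lambda\le\delta\sqrt{10\kappa/c}$, and the transformed momentum has squared norm at most $e^{\delta/2}E_k\le2E_k\le80\ell$. The left side is thus at most $C\epsilon_0$.

Here $N\le2E_k+1$ and $\tau_k^2e^{\delta/2}\le\tau_k$. We conclude that
$$\mathcal H_{k+1}\le\mathcal H_k-(1-\tau_k)\big(\tfrac14E_k-\tfrac1{50}\big),\qquad\big|\mathcal H_k-\tfrac12E_k-\log\|g_k\|\big|\le\tfrac{E_k+1}{100}.\tag{26}$$

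**The kinetic energy stays bounded.** Let $Q_k=\mathcal H_k-\frac12\log(2L\Delta_k)$. We have $2\mu\Delta_k\le\|g_k\|^2\le2L\Delta_k$ and $\frac12\log(\Delta_k/\Delta_{k+1})\le\delta\le1-\tau_k$. So (26) implies
$$0.49E_k-0.01-\tfrac12\log\kappa\le Q_k\le0.51E_k+0.01,\qquad Q_{k+1}\le Q_k+(1-\tau_k)\big(1.02-\tfrac14E_k\big).\tag{27}$$

We prove by induction that $E_k\le E^*$ and $Q_k\le4$ for $k\le n+1$. This holds at $k=0$, where $E_0=0$. Assume it holds at some $k\le n$. If $E_k\ge5$, then $Q_{k+1}\le Q_k$. Otherwise $Q_{k+1}\le2.56+1.02<4$. Also,
$$\sqrt{E_{k+1}}\le\sqrt{2E_k}+h_k\sqrt\Lambda\le\sqrt{2E^*}+1\le2\sqrt{E^*},$$
so (27) applies at $k+1$. Its lower bound gives $E_{k+1}\le E^*$. Hence (26) holds for all $k\le n+1$.

**The average kinetic energy is small.** Put $Y=\log(\Delta_n/\Delta_0)$ and $S=\sum_{k=0}^nE_k$. Then
$$\sum_{k=0}^n(1-\tau_k)\le\sum_{k=0}^n\log\frac1{\tau_k}\le3\delta(n+1)+\frac Y2,$$
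$$\mathcal H_0-\mathcal H_{n+1}\le0.02+\log\frac{\|g_0\|}{\|g_{n+1}\|}\le0.02+\tfrac12\log\kappa-\frac Y2+\delta.$$
Summing (26) and using $1-\tau_k\ge\delta$, we obtain
$$\delta S\le4+2\log\kappa+0.24\,\delta n-1.96\,Y.\tag{28}$$

**Decay of the objective.** Convexity gives
$$\Delta_{k+1}-\Delta_k\le\langle g_{k+1},w_{k+1}\rangle=\beta\langle g_k,w_k\rangle+h_k^2(E_{k+1}-1),$$
$$\langle g_k,w_k\rangle=\langle g_{k-1},w_k\rangle+h_{k-1}^2E_k\le\Delta_k-\Delta_{k-1}+h_{k-1}^2E_k.$$
Combine these, use $\beta h_{k-1}^2\le h_k^2$, and divide by $\Delta_k$. With $q_k=\log(\Delta_k/\Delta_{k-1})$,
$$q_{k+1}-\beta q_k\le(e^{q_{k+1}}-1)+\beta(e^{-q_k}-1)\le\lambda(E_{k+1}+E_k-1).$$
Sum over $0\le k<n$. Since $q_0=0$ and $\beta q_n\ge\frac\beta2\log\beta\ge-\frac{1-\beta}2$, we get
$$Y\le\tfrac12+\chi(2\delta S-\delta n),\qquad\chi=\frac\lambda{\delta(1-\beta)}=\frac1{2c(2-\delta)}\in\Big[\frac1{4c},\frac23\Big].$$
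Substituting (28) gives
$$(1+3.92\chi)\,Y\le\tfrac12+4\chi(2+\log\kappa)-0.52\,\chi\delta n.$$
As $4\chi\le1+3.92\chi\le3.62$, it follows that $Y\le\frac52+\log\kappa-\delta n/(32c)$. Exponentiating proves the theorem. ∎

## D More related works

### D.1 Polyak step sizes and line search with momentum

Oikonomou and Loizou (2024) scale the Polyak step by $1-\beta$ and prove an $O(1/k)$ rate for restricted $\beta$. On least squares with Polyak's optimal momentum, they also observe experimentally that their rule performs like accelerated methods. Theorem 1 proves acceleration for the differently scaled rule (3).

Barré et al. (2020) use Polyak-type quantities to estimate strong convexity within Nesterov's method. Goujaud et al. (2022) adapt both the step size and the momentum, and obtain a method of conjugate gradient type on quadratics. In our results the momentum is constant.

Without momentum, strongly under-relaxed steepest descent has an asymptotic rate determined by the relaxation factor alone (Haycroft et al., 2009). That regime is the precursor of Theorem 1, but its rate is only $1-O(1/\kappa)$.

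### D.2 Heavy-ball acceleration beyond quadratics

Local acceleration with a constant step size is due to Polyak (1964). Liu et al. (2026) reach the local regime by first running gradient descent. Theorem 2 needs no such switch, at the cost of a logarithmic factor in the rate.

The preprint arXiv:2612.10227 uses Verlet energies to study constant-step HB. With the smoothness constant, the Hessian Lipschitz constant and a bound on the initial gap held fixed, it halves the gap in $O(\kappa^{3/4})$ iterations. Theorem 3 has exponent $1/2$, up to logarithms, for an adaptive step size and a different regularity class. Neither of these two statements implies the other.

### D.3 Modified energies

Exponentially accurate modified Hamiltonians are classical (Benettin and Giorgilli, 1994), and França et al. (2021) apply backward error analysis to momentum methods. The idea of building such an energy from finite differences along an orbit is due to Skeel and Hardy (2001); see also Gelfreich and Vieiro (2018). Lemma 3 is a dimension-free version of this construction that allows changes of step size and mass, with errors proportional to $N$. We apply it to logarithmic potentials created by the step-size rules, which is why no higher derivatives of $F$ are needed.
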